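\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Bipartite Communities from One Gaussian Partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A bipartite community is a piece of a graph that is nearly bipartite and nearly disconnected from the rest.
Yancey and Yancey proved two bounds on the quality of disjoint bipartite communities in terms of the $k$ largest eigenvalues of the normalized Laplacian, one for $k$ communities and one for $k/2$.

We give a short proof of a single inequality that implies both bounds, with their constants.
If the $k$ largest eigenvalues have mean $2-\Lambda_k$, then there are $k$ disjoint bipartite communities whose mean bipartite conductance is at most $48\sqrt{\ln(2k^2)\Lambda_k}$.
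The proof draws one random partition and takes one threshold cut in each part.
\end{abstract}

\section{Introduction}

Spectral methods detect communities in a graph by rounding eigenvectors to vertex sets.
The bottom of the Laplacian spectrum locates sets that few edges leave.
The top of the spectrum locates sets that few edges leave and that are also close to bipartite.
This paper is about finding many disjoint sets of the second kind.

Throughout, $G=(V,E)$ is an undirected graph on $n$ vertices with positive edge weights $w_{uv}$ and without loops or isolated vertices.
Write $d(u)=\sum_v w_{uv}$ for the degree of $u$, $D$ for the diagonal matrix of degrees, and $A$ for the weighted adjacency matrix.
The normalized Laplacian $L=I-D^{-1/2}AD^{-1/2}$ has eigenvalues $0=\lambda_1\leq\cdots\leq\lambda_n\leq 2$.
For $S\subseteq V$, let $w(\partial S)$ be the total weight of the edges with exactly one end in $S$, and let $w(S)$ be the total weight of the edges with both ends in $S$.
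The \emph{conductance} of a nonempty set $S$ is $w(\partial S)/\sum_{u\in S}d(u)$.

Lee, Oveis Gharan, and Trevisan \cite{LGT} found $k$ disjoint sets of conductance $O(k^2\sqrt{\lambda_k})$.
They, and independently Louis, Raghavendra, Tetali, and Vempala \cite{LRTV}, also found $\Omega(k)$ disjoint sets of conductance $O(\sqrt{\lambda_k\log k})$.
Recently Li \cite{Li} obtained the latter bound for exactly $k$ sets, and reports that Lau did so independently.

A \emph{bipartite community} is a pair $S,S'$ of disjoint vertex sets, not both empty.
Its \emph{bipartite conductance} is
$$\tilde{\phi}_G(S,S')=\frac{w(\partial(S\cup S'))+2w(S)+2w(S')}{\sum_{u\in S\cup S'}d(u)}.$$
Communities $S_i,S_i'$ are \emph{disjoint} if the sets $S_i\cup S_i'$ are pairwise disjoint.
Trevisan \cite{T} proved that some community has $\tilde{\phi}_G\leq\sqrt{2(2-\lambda_n)}$.
Liu \cite{L} obtained $k$ disjoint communities with $\tilde{\phi}_G\leq O(k^3\sqrt{2-\lambda_{n+1-k}})$, and Atay and Liu \cite{AL} extended this to signed graphs.
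The main theorem of Yancey and Yancey improves Liu's bound.
It is stated in terms of the mean
$$\Lambda_k=\frac1k\sum_{i=1}^k(2-\lambda_{n+1-i}).$$

\begin{theorem}[Yancey and Yancey {\cite[Theorem 1.3]{YY}}]\label{main}
Let $1\leq k\leq n$.\\
(A) The graph $G$ has $k$ disjoint bipartite communities $S_i,S_i'$ with
$$\tilde{\phi}_G(S_i,S_i')\leq\frac{2(8k+1)(4k-1)}{k+1-i}\sqrt{\Lambda_k}\qquad(1\leq i\leq k).$$
(B) For each $r\leq k/2$, it has $r$ disjoint bipartite communities $S_i,S_i'$ with
$$\tilde{\phi}_G(S_i,S_i')\leq\frac{10^{1.5}\left(1280\sqrt{3\ln(200k^2)}+4\right)k}{9\left(\frac k2+1-i\right)}\sqrt{\Lambda_k}\qquad(1\leq i\leq r).$$
\end{theorem}

Our purpose is to give a simpler proof of Theorem \ref{main}.
Both parts will follow, for the same family of communities, from one stronger statement.

\begin{theorem}\label{mean}
For $1\leq k\leq n$, the graph $G$ has $k$ disjoint bipartite communities $S_i,S_i'$ with
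$$\frac1k\sum_{i=1}^k\tilde{\phi}_G(S_i,S_i')\leq 48\sqrt{\ln(2k^2)\,\Lambda_k}.$$
\end{theorem}

In particular, the numerator in (A) drops from order $k^2$ to order $k\sqrt{\log k}$.
The logarithm in Theorem \ref{mean} is needed.
The bipartite noisy hypercube of \cite[Example 1.5]{YY}, with $c=2$, has $\Lambda_k=O(1/\log k)$, and each of its communities on at most $2n/k$ vertices has $\tilde{\phi}_G\geq1/2$.
At least half of any $k$ disjoint communities are that small.
Note that Theorem \ref{mean} bounds a mean of conductances by a mean of eigenvalues, whereas Li's theorem bounds a maximum by a maximum.
We do not claim a bipartite version of the latter.

Section 2 contains the whole argument.
We fix notation in Section \ref{setup}, study a random partition in Section \ref{partition}, and prove Theorem \ref{mean} in Section \ref{result}.
Parts (A) and (B) are read off in Sections \ref{partA} and \ref{partB}.

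\section{Proof of Theorem \ref{main}}

The proof in \cite{YY} builds on \cite{LGT}.
It embeds the graph in $\R^k$ and uses the random partitions of \cite{CCGGP} to cut the image into parts of small diameter, and hence of small mass.
It then merges the light parts and selects a coordinate along which to round each part.
For (B), this is repeated after a dimension reduction, which has to be shown to keep the mass spread out.
Li \cite{Li} also uses dimension reduction and the partitions of \cite{CCGGP}, within $O(\log k)$ rounds of minimum cuts and spectral projections.

We put no bound on the diameter or mass of an individual part, and we do not merge parts, select coordinates, or reduce the dimension.
The observation that replaces these steps is that the rescaled mass $x$ of each new part satisfies $\E[x^2]\leq\E[x]$, and that this inequality alone is enough to produce $k$ communities.

The tools themselves are known.
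Gaussian threshold sets underlie the orthogonal separators of Chlamtac, Makarychev, and Makarychev \cite{CMM}, which Louis and Makarychev \cite{LM} applied to multi-way partitioning.
Assigning each point to the first random set that contains it is the rule of \cite{CCGGP}.
The closest precedent for our second moment estimate is the variance estimate for Gaussian rounding in \cite{LRTV}.
Lemma \ref{sweep} is Trevisan's rounding \cite{T}.
The potential function in Lemma \ref{count} comes from the inequality of Dubins and Savage \cite{DS}; see also Hajek \cite{H}.
We prove everything that we use from these sources.
The one result we quote is the Hermite expansion (\ref{hermite}).

\subsection{Notation and set-up}\label{setup}

Sums over $uv\in E$ count each edge once.
Take orthonormal eigenvectors $e_1,\ldots,e_k$ of $L$ for its $k$ largest eigenvalues, and put
$$F(u)=d(u)^{-1/2}\big(e_1(u),\ldots,e_k(u)\big)\in\R^k.$$
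The \emph{mass} of a vertex is $\M(u)=d(u)\|F(u)\|^2$, and $\M(T)=\sum_{u\in T}\M(u)$.
On the set $V_0=\{u:F(u)\neq0\}$ define $F'(u)=F(u)/\|F(u)\|$.
Orthonormality gives, for each unit vector $z\in\R^k$,
\begin{equation}\label{isotropy}
\M(V_0)=k,\qquad \sum_{v\in V_0}\M(v)\langle z,F'(v)\rangle^2=\Big\|\sum_{i=1}^kz_ie_i\Big\|^2=1.
\end{equation}
Since $2I-L=D^{-1/2}(D+A)D^{-1/2}$, we also have
\begin{equation}\label{energy}
\sum_{uv\in E}w_{uv}\|F(u)+F(v)\|^2=\sum_{i=1}^ke_i^T(2I-L)e_i=k\Lambda_k.
\end{equation}

For $y:V\to\R$ let
$$b(y)=\sum_{uv\in E}w_{uv}|y(u)+y(v)|,\qquad\|y\|_1=\sum_{u\in V}d(u)|y(u)|.$$
If $y=\mathbf{1}_S-\mathbf{1}_{S'}$, then $b(y)/\|y\|_1$ is exactly $\tilde{\phi}_G(S,S')$.

\begin{lemma}\label{sweep}
The support of any nonzero $y:V\to\R$ contains a bipartite community $S,S'$ with $\tilde{\phi}_G(S,S')\leq b(y)/\|y\|_1$.
\end{lemma}
\begin{proof}
For $0<t\leq\max|y|$ let $\chi_t=\mathbf{1}_{\{y\geq t\}}-\mathbf{1}_{\{y\leq-t\}}$, so that $\chi_t\neq0$ and $y=\int\chi_t\,dt$.
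The value $\chi_t(u)$ is an odd nondecreasing function of $y(u)$, so $\chi_t(u)+\chi_t(v)$ is zero or has the sign of $y(u)+y(v)$.
Hence $b(y)=\int b(\chi_t)\,dt$, and likewise $\|y\|_1=\int\|\chi_t\|_1\,dt$.
Some $t$ therefore has $b(\chi_t)/\|\chi_t\|_1\leq b(y)/\|y\|_1$.
\end{proof}

\subsection{Finding a partition with few bad edges and enough parts}\label{partition}

Set $\tau=\sqrt{2\ln(2k^2)}>1$.
Let $\sigma(t)$ be the sign of $t$ when $|t|\geq\tau$, and $0$ otherwise.
Let $p=\PP[|X|\geq\tau]$ for a standard normal $X$.
The usual tail estimates give
\begin{equation}\label{tail}
\frac{e^{-\tau^2/2}}{3\tau}\leq p\leq e^{-\tau^2/2}=\frac1{2k^2}.
\end{equation}
Indeed, $e^{-\tau^2/2}/\tau=\int_\tau^\infty(1+t^{-2})e^{-t^2/2}\,dt\leq\sqrt{2\pi}\,p$, and $e^{-\tau^2/2}$ is the probability that a standard Gaussian vector in the plane has length at least $\tau$.

We will also use the following classical fact (see \cite[Section 11.2]{O}).
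Let $X,Y$ be jointly Gaussian standard normals with correlation $\rho$, and let $\psi$ be a bounded measurable function with coefficients $c_0,c_1,\ldots$ in the orthonormal Hermite basis.
Then
\begin{equation}\label{hermite}
\E[\psi(X)\psi(Y)]=\sum_{\ell\geq0}c_\ell^2\rho^\ell,
\end{equation}
where $c_0=\E[\psi(X)]$, $c_1=\E[X\psi(X)]$, and $\sum_\ell c_\ell^2=\E[\psi(X)^2]$.

\begin{lemma}\label{gauss}
Let $z,z'\in\R^k$ be unit vectors, let $g$ be a standard Gaussian vector in $\R^k$, and put $X=\langle g,z\rangle$ and $Y=\langle g,z'\rangle$. Then\\
(i) $\PP[\sigma(X)\neq0\mbox{ and }\sigma(Y)\neq0]\leq p\left(p+\langle z,z'\rangle^2\right)$,\\
(ii) $\PP[\sigma(X)\neq\sigma(Y)]\leq3\tau p\,\|z-z'\|$.
\end{lemma}
\begin{proof}
(i) Apply (\ref{hermite}) with $\psi=|\sigma|$ and $\rho=\langle z,z'\rangle$.
Here $c_0=p$ and $\sum_\ell c_\ell^2=p$, and $c_1=0$ because $\psi$ is even.
The series is thus at most $p^2+p\rho^2$.

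(ii) Let $\theta\in[0,\pi]$ be the angle between $z$ and $z'$.
The pair $(X,Y)$ is distributed as $(R\cos\Theta,R\cos(\Theta-\theta))$, where $R,\Theta$ are the polar coordinates of a standard Gaussian vector in the plane.
If $R<\tau$, then $\sigma(X)=\sigma(Y)=0$.
For fixed $R>\tau$, the map $\alpha\mapsto\sigma(R\cos\alpha)$ is a step function on the circle with four jumps.
The uniformly random arc $[\Theta-\theta,\Theta]$ contains a jump with probability at most $4\theta/(2\pi)\leq2\sin(\theta/2)=\|z-z'\|$.
Finally, $\PP[R\geq\tau]=e^{-\tau^2/2}\leq3\tau p$ by (\ref{tail}).
\end{proof}

We can now define the partition.
Draw independent standard Gaussian vectors $g_1,g_2,\ldots$ in $\R^k$, and for $u\in V_0$ write $\sigma_j(u)=\sigma(\langle g_j,F'(u)\rangle)$.
Place $u$ in the part $P_j$, where $j$ is the first index with $\sigma_j(u)\neq0$.
Almost surely all of $V_0$ is placed after finitely many steps, and we discard the other outcomes.
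Parts may be empty.
Define
$$y_j(u)=\begin{cases}\sigma_j(u)\|F(u)\|^2&\mbox{if }u\in P_j,\\0&\mbox{if }u\in V\setminus P_j,\end{cases}
\qquad\qquad B=\sum_jb(y_j).$$
The functions $y_j$ have disjoint supports, and $\|y_j\|_1=\M(P_j)$.

\begin{lemma}\label{cost}
$\E[B]\leq\beta$, where $\beta=8k\sqrt{\ln(2k^2)\Lambda_k}$.
\end{lemma}
\begin{proof}
Fix an edge $uv$, labeled so that $a=\|F(u)\|$ is at least $c=\|F(v)\|$, and let $\delta=\|F(u)+F(v)\|$.
We claim that $Z=\sum_j|y_j(u)+y_j(v)|$ satisfies
\begin{equation}\label{edge}
\E[Z]\leq4\tau(a+c)\delta.
\end{equation}
If $c=0$, then $Z=a^2=(a+c)\delta$ and we are done.
Otherwise put $\eta=\|F'(u)+F'(v)\|$.
The identity $\delta^2=(a-c)^2+ac\eta^2$ shows that $a-c\leq\delta$ and $c\eta\leq\delta$.

Let $J$ be the first index $j$ with $(\sigma_j(u),\sigma_j(v))\neq(0,0)$.
Then $g_J$ is a Gaussian vector conditioned on an event of probability at least $p$.
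So Lemma \ref{gauss}(ii), with $z=F'(u)$ and $z'=-F'(v)$, gives $\PP[\sigma_J(u)\neq-\sigma_J(v)]\leq3\tau\eta$.
When $\sigma_J(u)=-\sigma_J(v)$, both vertices lie in $P_J$ and $Z=a^2-c^2$.
In every case $Z\leq a^2+c^2$.
Therefore
$$\E[Z]\leq a^2-c^2+6\tau c^2\eta\leq(a+c)\delta+6\tau c\delta\leq(1+3\tau)(a+c)\delta,$$
which proves (\ref{edge}).

Multiply (\ref{edge}) by $w_{uv}$ and sum over the edges.
We have
$$\sum_{uv\in E}w_{uv}(\|F(u)\|+\|F(v)\|)^2\leq2\M(V_0)=2k,$$
so the Cauchy--Schwarz inequality and (\ref{energy}) give $\E[B]\leq4\tau\sqrt{2k}\sqrt{k\Lambda_k}=\beta$.
\end{proof}

Next we look at the masses of the parts, rescaled as
$$x_j=\frac{\M(P_j)}{1+pk}.$$
Write $\E_j$ for expectation over $g_j$ with $g_1,\ldots,g_{j-1}$ held fixed.

\begin{lemma}\label{moment}
$\E_j[x_j^2]\leq\E_j[x_j]$ for every $j$.
\end{lemma}
\begin{proof}
Let $U=V_0\setminus(P_1\cup\cdots\cup P_{j-1})$.
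Then $\E_j[\M(P_j)]=p\M(U)$.
By Lemma \ref{gauss}(i) and (\ref{isotropy}),
$$\E_j[\M(P_j)^2]\leq p\sum_{u\in U}\M(u)\sum_{v\in V_0}\M(v)\left(p+\langle F'(u),F'(v)\rangle^2\right)=p\M(U)(pk+1).$$
Divide by $(1+pk)^2$.
\end{proof}

Rather than merge the light parts, we count them fractionally.
Give $P_j$ the weight $q_j=\min\{2x_j,1\}$, and let
$$s=\sum_jq_j-(k-1).$$
If $s>0$, then at least $k$ parts are nonempty.
Define $h(t)=t/(1+t)$ for $t>0$ and $h(t)=0$ for $t\leq0$.

\begin{lemma}\label{count}
$\E[h(s)]\geq1/3$.
\end{lemma}
\begin{proof}
Let $\Delta_j=q_j-x_j=\min\{x_j,1-x_j\}$.
Whichever value the minimum takes, $\Delta_j-\Delta_j^2=x_j-x_j^2$.
Thus $\E_j[\Delta_j-\Delta_j^2]\geq0$ by Lemma \ref{moment}.
For $t>0$ and any real $\Delta$ we have
$$(1+t)^2\big(h(t+\Delta)-h(t)\big)\geq\Delta-\Delta^2,$$
because the left side equals $\Delta-\Delta^2/(1+t+\Delta)$ if $\Delta\geq-t$, and equals $-t-t^2$ if $\Delta<-t$.
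It follows that $\E_j[h(t+\Delta_j)]\geq h(t)$ for $t>0$.
This also holds for $t\leq0$, where $h(t)=0$.

Hence $\E[h(\frac12+\Delta_1+\cdots+\Delta_j)]$ is nondecreasing in $j\geq0$.
Only finitely many $\Delta_j$ are nonzero in each outcome, so bounded convergence gives
$$\E\Big[h\Big(\tfrac12+\sum_j\Delta_j\Big)\Big]\geq h(\tfrac12)=\tfrac13.$$
By (\ref{tail}), $\sum_jx_j=k/(1+pk)\geq k-pk^2\geq k-\frac12$.
So $s\geq\frac12+\sum_j\Delta_j$, and the lemma follows because $h$ is nondecreasing.
\end{proof}

\subsection{The main result}\label{result}

\begin{proof}[Proof of Theorem \ref{mean}]
By Lemmas \ref{cost} and \ref{count}, the event $s>0$ has positive probability and $\E[3\beta h(s)-B]\geq0$.
Outside that event, $3\beta h(s)-B=-B\leq0$.
We can therefore fix an outcome with
$$s>0\qquad\mbox{and}\qquad B\leq3\beta h(s).$$

Discard the empty parts; at least $k$ parts remain.
Lemma \ref{sweep} finds in each $P_j$ a community $S_j,S_j'$ whose bipartite conductance $\phi_j$ is at most $b(y_j)/\M(P_j)$.
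These communities are disjoint.
Since $q_j\leq2\M(P_j)$,
$$\sum_jq_j\phi_j\leq2B\leq6\beta h(s).$$
Renumber the parts so that $\phi_1\leq\phi_2\leq\cdots$.
Using $0\leq q_j\leq1$ and then $h(s)\leq\min\{1,s\}$, we get
\begin{eqnarray*}
\sum_jq_j\phi_j&=&(k-1+s)\phi_k+\sum_jq_j(\phi_j-\phi_k)\\
&\geq&(k-1+s)\phi_k+\sum_{j<k}(\phi_j-\phi_k)\\
&=&\phi_1+\cdots+\phi_{k-1}+s\phi_k\\
&\geq&h(s)(\phi_1+\cdots+\phi_k).
\end{eqnarray*}
As $h(s)>0$, we conclude that $\phi_1+\cdots+\phi_k\leq6\beta=48k\sqrt{\ln(2k^2)\Lambda_k}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}.A}\label{partA}

List the communities of Theorem \ref{mean} in nondecreasing order of bipartite conductance.
The $i$th value is the smallest of the last $k+1-i$, so
\begin{equation}\label{ordered}
\tilde{\phi}_G(S_i,S_i')\leq\frac{48k\sqrt{\ln(2k^2)}}{k+1-i}\sqrt{\Lambda_k}\qquad(1\leq i\leq k).
\end{equation}
For every $k\geq1$ we have $\ln(2k^2)\leq k^2$ and
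$$48k^2\leq64k^2-8k-2=2(8k+1)(4k-1).$$
Thus (\ref{ordered}) implies (A). \qed

\subsection{Proof of Theorem \ref{main}.B}\label{partB}

Keep the first $r\leq k/2$ communities of the same list.
For $i\leq r$ we have $k+1-i\geq\frac k2+1-i>0$, and
$$48\sqrt{\ln(2k^2)}\leq\frac{10^{1.5}}{9}\left(1280\sqrt{3\ln(200k^2)}+4\right).$$
Thus (\ref{ordered}) implies (B). \qed

\begin{thebibliography}{99}

\bibitem{AL} F. Atay and S. Liu, ``Cheeger constants, structural balance, and spectral clustering analysis for signed graphs.'' \textit{arXiv} 1411.3530.

\bibitem{CCGGP} M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin, ``Approximating a finite metric by a small number of tree metrics.'' \textit{Proceedings of the 39th IEEE FOCS} (1998), 379--388.

\bibitem{CMM} E. Chlamtac, K. Makarychev, and Y. Makarychev, ``How to play unique games using embeddings.'' \textit{Proceedings of the 47th IEEE FOCS} (2006), 687--696.

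\bibitem{DS} L. Dubins and L. Savage, ``A Tchebycheff-like inequality for stochastic processes.'' \textit{Proceedings of the National Academy of Sciences} \textbf{53} (1965), 274--275.

\bibitem{H} B. Hajek, ``A maximal inequality for supermartingales.'' \textit{Electronic Communications in Probability} \textbf{19}, 55 (2014), 1--10.

\bibitem{LGT} J. Lee, S. Oveis Gharan, and L. Trevisan, ``Multiway spectral partitioning and higher-order Cheeger inequalities.'' \textit{Journal of the ACM} \textbf{61}, 6 (2014), Article 37.

\bibitem{Li} Y. Li, ``A sharp higher-order Cheeger inequality.'' \textit{arXiv} 2609.35369.

\bibitem{L} S. Liu, ``Multi-way dual Cheeger constants and spectral bounds of graphs.'' \textit{Advances in Mathematics} \textbf{268} (2015), 306--338.

\bibitem{LM} A. Louis and K. Makarychev, ``Approximation algorithm for sparsest $k$-partitioning.'' \textit{arXiv} 1306.4384.

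\bibitem{LRTV} A. Louis, P. Raghavendra, P. Tetali, and S. Vempala, ``Many sparse cuts via higher eigenvalues.'' \textit{Proceedings of the 44th ACM STOC} (2012), 1131--1140.

\bibitem{O} R. O'Donnell, \textit{Analysis of Boolean Functions}. Cambridge University Press (2014).

\bibitem{T} L. Trevisan, ``Max cut and the smallest eigenvalue.'' \textit{SIAM Journal on Computing} \textbf{41}, 6 (2012), 1769--1786.

\bibitem{YY} K. Yancey and M. Yancey, ``Bipartite communities.'' \textit{arXiv} 1412.5666.

\end{thebibliography}
\end{document}
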